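\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\mathcal{V}}

\begin{document}
\title[When is raising the dividend barrier enough?]
{When is raising the dividend barrier enough? Stationary control of a
company with debt liability under bankruptcy probability constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a company whose reserve is a diffusion with profit rate
$\mu$ and volatility $\sigma$ per unit of business activity. It
services a debt at rate $\delta>0$ and chooses its activity in
$[\alpha,\beta]$, where $\alpha>0$ and $\beta\mu>\delta$. Dividends,
discounted at rate $c$, are paid at a barrier from which bankruptcy
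within time $T$ has probability at most $\varepsilon$. Liang and Sun
meet this constraint by raising the barrier and keeping the
unconstrained business policy. We ask how much their rule loses, for a
fixed initial reserve, against the best stationary policy, that is,
the best pair of a feedback function and a barrier. If
$2c\sigma^2\le 3\mu^2$, the rule earns at least a fixed fraction of
the optimum, uniformly in $T$ and $\varepsilon$. If
$2c\sigma^2>3\mu^2$ and $\beta$ is large, it loses a power of
$\varepsilon$ when $\varepsilon=e^{-\eta T}$ and $T\to\infty$, for
suitable $\eta>0$. We find the optimal exponent exactly in the limit
$\beta\to\infty$. The improvement comes from a sawtooth feedback
function, and every stationary policy that gains a power of
$\varepsilon$ must oscillate a number of times at least proportional
to $T$.
\vskip 8pt\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60J60, 60F10, 34B24.
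\vskip 8pt\noindent
{\bf Keywords:} Dividend barrier; Debt liability; Bankruptcy
probability constraint; Feedback control; Riccati equation; Cost of
safety.
\end{abstract}
\maketitle

\section{\bf Introduction}

This paper is about a company that must service a debt, can scale its
business up or down within fixed limits, and wants to maximize its
expected discounted dividends. A supervisor allows a dividend only if
the probability of bankruptcy during the next $T$ years is at most
$\varepsilon$. The company has two ways of complying. It can hold more
capital before it pays, and it can change the way its business
activity depends on its reserve. We ask whether the first way is
enough.

The unconstrained problem is well understood. See H{\o}jgaard and
Taksar \cite{HT}(1999) for proportional reinsurance, Choulli, Taksar
and Zhou \cite{CTZ}(2003) for debt and bounded activity, and the survey
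of Avanzi \cite{Av}(2009). The optimal activity is a nondecreasing
function of the reserve, and dividends are paid at a barrier. The
constraint above comes from Paulsen \cite{Pa}(2003), who studied a
diffusion without risk control; Bai, Hunting and Paulsen
\cite{BHP}(2012) added transaction costs. Constraints imposed once, at
time zero, lead to a different problem, for which we refer to Grandits
\cite{Gr}(2015), Hipp \cite{Hi}(2018) and Hern\'andez, Junca and
Moreno-Franco \cite{HJM}(2018). Avanzi, Wong and Zhu \cite{AWZ}(2026)
compare value and survival time when payouts are forbidden below a
prescribed level and the coefficients of the diffusion are given.

Risk control was combined with Paulsen's constraint by He, Hou and
Liang \cite{HHL}(2008), by Liang and Yao \cite{LY}(2010) and, in the
model used here, by Liang and Sun \cite{LS}(2010). These papers first
maximize the dividends for each barrier and then take the lowest
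barrier that passes the test. The business policy is therefore chosen
without regard to safety. In \cite{LS} it is the same function as in
the unconstrained problem, and we call the resulting solution the
\emph{barrier rule}. Its cost is minimal within this one-parameter
family. As far as we know, it has not been compared with the value
obtained by choosing the feedback function and the barrier together.

We make this comparison for a fixed initial reserve and for stationary
policies with one barrier. The answer depends on the sign of
$3\mu^2-2c\sigma^2$, where $\mu$, $\sigma$ and $c$ are the profit,
volatility and discount rates. If $2c\sigma^2\le3\mu^2$, the barrier
rule is optimal up to a factor that does not depend on $T$ or
$\varepsilon$. If $2c\sigma^2>3\mu^2$ and the upper limit $\beta$ of
the activity is large, no such factor exists: the rule loses a power of
$\varepsilon$ when $\log(1/\varepsilon)$ is a suitable multiple of $T$.
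We compute the best power in the limit $\beta\to\infty$. The better
policies are of an unfamiliar kind. Their activity rises and falls many
times as the reserve grows, and we prove that this is necessary.

The proof describes the dividends and the bankruptcy time by two
Riccati equations driven by the same feedback function. The main step
is a set of inequalities between their solutions that hold for every
measurable feedback function. We pass from Laplace transforms to
probabilities by exponential tilting, using the expansion of Kent
\cite{Ke}(1980) and a bound on log-concave densities from Lov\'asz and
Vempala \cite{LV}(2007). The effect of periodic coefficients on
exponential rates has been studied for a different purpose, that of
Fisher--KPP spreading speeds, by Nadin \cite{Na}(2010) and Ito
\cite{It}(2019). We do not use their results.

Section 2 formulates the problem, and Section 3 states and interprets
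the results. Section 4 estimates the bankruptcy probability of an
arbitrary stationary policy. Section 5 contains examples. Section 6
lists the lemmas from which the results are derived in Section 7. The
lemmas are proved in the appendix.

\section{\bf Mathematical Model}

Fix positive numbers $\mu,\sigma,c,\delta$, an initial reserve $x>0$,
and limits $0<\alpha<\beta<\infty$ with $\beta\mu>\delta$. These
assumptions hold throughout, and we call
$(\mu,\sigma,c,\delta,\alpha,\beta,x)$ the \emph{parameters}.

A \emph{stationary policy} is a pair $\pi=(a,b)$, where $b>0$ and
$a:[0,b]\to[\alpha,\beta]$ is a Borel function. Under $\pi$ the reserve
follows
\begin{equation}\label{sde}
dR_t=(\mu a(R_t)-\delta)\,dt+\sigma a(R_t)\,d\mathcal W_t-dL_t
\end{equation}
until the bankruptcy time $\tau=\inf\{t:R_t=0\}$. Here $\mathcal W$ is
a standard Brownian motion, and the cumulative dividend $L$ pays any
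initial excess over $b$ and then reflects $R$ at $b$. The coefficients
are bounded and the volatility is bounded away from zero. So
(\ref{sde}) has a weak solution that is unique in law, and It\^o's
formula holds for functions with a Lipschitz derivative. Put
\[
J(\pi)=\EE_x\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad
\psi_\pi(T)=\PP_b[\tau\le T].
\]
For $T>0$ and $\varepsilon\in(0,1)$ we call $\pi$ \emph{feasible} if
$\psi_\pi(T)\le\varepsilon$. This is the constraint of \cite{LS}. For a
stationary policy it bounds the conditional bankruptcy probability
after every dividend payment. The optimal return is
\begin{equation}\label{V}
V(T,\varepsilon)=\sup\{J(\pi):\ \psi_\pi(T)\le\varepsilon\}.
\end{equation}

Let $(a^*,b_0)$ be the unconstrained optimal policy of \cite{CTZ}; see
also \cite[(6.6)]{LS}. The only facts about it that we need are that
$a^*$ is nondecreasing and that $a^*=\beta$ on $[x_\beta,\infty)$ for
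some finite $x_\beta\ge0$. The return of the barrier rule is
\begin{equation}\label{V0}
V_0(T,\varepsilon)=\sup\{J(a^*,b):\ b\ge b_0,\
\psi_{(a^*,b)}(T)\le\varepsilon\}.
\end{equation}
This is the value found in \cite[Theorem 3.1]{LS}. Clearly $V_0\le V$,
and our subject is the ratio $V/V_0$.

We shall use the constants
\begin{equation}\label{const}
\begin{gathered}
m=\frac\mu\sigma,\qquad S=\frac{\beta\mu-\delta}{\beta\sigma},\qquad
\omega=\sqrt{S^2+2c},\\
r=\omega-S,\qquad p_*=2S+\frac{2\delta}{\sigma(\beta-\alpha)}.
\end{gathered}
\end{equation}
Thus $S$ is the ratio of drift to volatility at full activity. Note
that $0<S<m$ and $p_*>2m$. The oscillation of a feedback function is
measured by the downward variation of its logarithm,
\[
\Var(a)=\sup_{0\le y_0<\dots<y_n\le b}\ \sum_{i=1}^n
\log^+\frac{a(y_{i-1})}{a(y_i)} .
\]
The letter $C$ denotes positive constants that depend only on the
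parameters and may change from line to line. In particular they do not
depend on $\pi$, $T$ or $\varepsilon$. We write $f\asymp g$ if
$g/C\le f\le Cg$.

\section{\bf Main Result}

The first theorem gives conditions under which the barrier rule loses
at most a constant factor.

\begin{theorem}\label{th1}
There is a constant $C$, depending only on the parameters, such that
the following statements hold for all $T>0$ and $\varepsilon\in(0,1)$.

\noindent{\rm(i)} Every feasible stationary policy $\pi=(a,b)$
satisfies
\begin{equation}\label{main}
J(\pi)\le C\exp\Big\{\frac r{p_*}\Var(a)
-\frac1C\int_0^b(\beta-a(y))\,dy\Big\}\,V_0(T,\varepsilon).
\end{equation}

\noindent{\rm(ii)} Suppose that $\omega\le p_*$, which is the case
whenever $2c\sigma^2\le3\mu^2$. Then (\ref{main}) holds without the
term containing $\Var(a)$. In particular,
\[
V_0(T,\varepsilon)\le V(T,\varepsilon)\le C\,V_0(T,\varepsilon).
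\]

\noindent{\rm(iii)} Without any condition on $\omega$, we have
$V(T,\varepsilon)\le C\,V_0(T,\varepsilon)$ if
$\log(1/\varepsilon)\le T/C$ or $\log(1/\varepsilon)\ge CT$.
\end{theorem}

By (iii), a large loss is possible only if $\log(1/\varepsilon)$ is
comparable with $T$. The second theorem treats this range.

\begin{theorem}\label{th2}
Let $\eta>0$.

\noindent{\rm(i)} The limits
\[
\Gamma(\eta)=-\lim_{T\to\infty}\frac{\log V(T,e^{-\eta T})}T,\qquad
\Gamma_0(\eta)=-\lim_{T\to\infty}\frac{\log V_0(T,e^{-\eta T})}T
\]
exist, and
\begin{equation}\label{G0}
\Gamma_0(\eta)=
\begin{cases}
r\eta/(2S),&\eta\le2S^2,\\
r(\sqrt{2\eta}-S),&\eta\ge2S^2.
\end{cases}
\end{equation}

\noindent{\rm(ii)} Suppose that $2c\sigma^2>3\mu^2$, and let
$\beta\to\infty$ with the other parameters fixed. Let
$\Gamma_0^\infty$ be the limit of $\Gamma_0$, obtained by replacing $S$
with $m$ in $r$ and in (\ref{G0}). Then
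\begin{equation}\label{Ginf}
\lim_{\beta\to\infty}\Gamma(\eta)
=\min\{\kappa_*\eta,\ \Gamma_0^\infty(\eta)\},\qquad
\kappa_*=\frac{2c\sigma^2-\mu^2}{2c\sigma^2+\mu^2}.
\end{equation}
The bound $\kappa_*\eta$ is achieved in this limit, with suitable
barriers, by the continuous periodic feedback function that rises
linearly from $\sqrt\beta$ to $\beta$ and falls linearly back to
$\sqrt\beta$, with slopes
\begin{equation}\label{slopes}
\frac{2c\sigma^2+\mu^2}{\mu\sigma^2}\qquad\text{and}\qquad
-\frac{2c\sigma^2-3\mu^2}{\mu\sigma^2}.
\end{equation}

\noindent{\rm(iii)} Fix all parameters except $c$, and suppose that
$\eta>p_*^2/2$. Then
\[
\limsup_{c\to\infty}\ \Gamma(\eta)/\Gamma_0(\eta)<1 .
\]
\end{theorem}

\begin{corollary}\label{cor}
{\rm(i)} Fix $\mu,\sigma,c,\delta,\alpha$ and $x$. The ratio $V/V_0$ is
a bounded function of $(T,\varepsilon)$ for every
$\beta>\max\{\alpha,\delta/\mu\}$ if and only if
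\[
2c\sigma^2\le3\mu^2 .
\]
If this inequality fails, the ratio is unbounded for all sufficiently
large $\beta$.

\noindent{\rm(ii)} Let $\eta,\gamma>0$. Suppose that $(a_T,b_T)$ is
feasible for $\varepsilon=e^{-\eta T}$ and that
$J(a_T,b_T)\ge\varepsilon^{-\gamma}V_0(T,\varepsilon)$. Then every
partition of $[0,b_T]$ into closed intervals on which $a_T$ is monotone
has at least $\gamma\eta T/C-C$ members.
\end{corollary}

\noindent{\bf Economic meaning of the results.}

\smallskip\noindent
(1) If shareholders are patient, in the sense that
$c\le\frac32(\mu/\sigma)^2$, no redesign of the feedback function gains
more than a fixed factor. Moreover, by (\ref{main}), a policy that
comes within a fixed factor of the optimum has
$\int_0^b(\beta-a)$ bounded. However strict the constraint is, the
company should work near full capacity at all reserve levels outside a
set of bounded length.

\smallskip\noindent
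(2) Suppose that shareholders are less patient, and fix
$\eta\le2m^2$. As $T\to\infty$ and then $\beta\to\infty$, the barrier
rule earns $\varepsilon^{k+o(1)}$ and the optimum is
$\varepsilon^{\kappa_*+o(1)}$, where
\begin{equation}\label{k}
k=\frac12\Big(\sqrt{1+\frac{2c\sigma^2}{\mu^2}}-1\Big)>\frac12,\qquad
k-\kappa_*=\frac{(k+1)(2k-1)^2}{(2k+1)^2}>0.
\end{equation}
The exponent $k$ can be arbitrarily large, whereas $\kappa_*<1$.

\smallskip\noindent
(3) The first slope in (\ref{slopes}) is the slope that $a^*$
approaches at high activity before it reaches $\beta$; see
\cite[(8.10)]{LS}. So the better policy repeats the classical ramp many
times. Each zone of low activity delays a falling reserve, and the
delays together can postpone bankruptcy beyond $T$. They also delay the
dividends. The balance turns in favour of the sawtooth exactly when
the second slope in (\ref{slopes}) becomes negative.

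\smallskip\noindent
(4) The effect does not need a large $\beta$. By Theorem
\ref{th2}(iii) it occurs for every interval $[\alpha,\beta]$ and every
debt rate $\delta<\beta\mu$ once $c$ is large enough.

\smallskip
We do not determine $\Gamma(\eta)$ for all $\eta$ when $\beta$ is fixed
and $\omega>p_*$. We also make no claim about policies that depend on
time or on the past.

\section{\bf Risk Analysis}

Here we estimate $\psi_\pi(T)$ up to a factor $8$. Fix $\pi=(a,b)$ and
put
\[
q=\frac1{\sigma a},\qquad q_0=\frac1{\sigma\beta},\qquad
q_1=\frac1{\sigma\alpha},\qquad \Delta=2\delta q(q-q_0)\ge0 .
\]
The generator of (\ref{sde}) is $(f''+\theta f')/(2q^2)$, where
\begin{equation}\label{theta}
\theta=2mq-2\delta q^2=2Sq-\Delta .
\end{equation}
We write $\Theta(y)=\int_0^y\theta$. Differential equations and
inequalities are understood to hold almost everywhere. For $s>0$ let
\[
p=p(s)=S+\sqrt{S^2+2s},\qquad h=p-2S,\qquad\text{so that } ph=2s .
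\]
The map $s\mapsto p(s)$ increases from $(0,\infty)$ onto $(2S,\infty)$.
The constants $C$ do not depend on $s$.

Let $\phi_s$ solve $\phi''+\theta\phi'=2sq^2\phi$ with $\phi(b)=1$ and
$\phi'(b)=0$. For $s>0$ it is positive and nonincreasing, and
$v=-\phi_s'/\phi_s$ satisfies
\begin{equation}\label{v}
v'=v^2-\theta v-2sq^2=(v-pq)(v+hq)+\Delta v,\qquad v(b)=0 .
\end{equation}
Since $v'>0$ wherever $v>pq_1$, we have
\begin{equation}\label{vbound}
0\le v\le pq_1 .
\end{equation}
It\^o's formula gives
\[
\EE_b\,e^{-s\tau}=\frac1{\phi_s(0)}=e^{-\Lambda(s)},\qquad
\Lambda(s):=\int_0^bv(y)\,dy .
\]
Let $0<\lambda_1<\lambda_2<\cdots$ be the eigenvalues of the regular
Sturm--Liouville problem
\begin{equation}\label{SL}
-(e^{\Theta}f')'=2\lambda q^2e^{\Theta}f,\qquad f(0)=0,\quad f'(b)=0 .
\end{equation}
The function $s\mapsto\phi_s(0)$ is entire of order at most $1/2$ and
equals $1$ at $s=0$. Its zeros are the points $-\lambda_j$, and they
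are simple. Hadamard's factorization gives the classical formula
(see \cite{Ke})
\begin{equation}\label{kent}
\Lambda(s)=\sum_{j\ge1}\log(1+s/\lambda_j).
\end{equation}
So under $\PP_b$ the time $\tau$ is distributed as a sum of independent
exponential variables with rates $\lambda_j$. Put
\[
M=\EE_b\tau=\sum_j\frac1{\lambda_j},\qquad
N(s)=1+\sum_j\Big(\frac s{s+\lambda_j}\Big)^2 .
\]
Since $u/(1+u)\le\log(1+u)$, we have $1\le N(s)\le1+\Lambda(s)$. For
each $T>0$ there is a unique $s>0$ such that
\begin{equation}\label{saddle}
T=\frac1s+\sum_j\frac1{s+\lambda_j}.
\end{equation}
We call it the \emph{saddle point} of $(\pi,T)$.

\begin{lemma}\label{tail}
For all $s,T>0$,
\[
\psi_\pi(T)\le N(s)^{-1/2}e^{sT-\Lambda(s)} .
\]
If $s$ is the saddle point of $(\pi,T)$, then also
$\psi_\pi(T)\ge\frac18N(s)^{-1/2}e^{sT-\Lambda(s)}$.
\end{lemma}

\begin{proof}
By (\ref{kent}), the continuous function
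$g(t)=se^{\Lambda(s)-st}\psi_\pi(t)$, $t>0$, has the Laplace transform
\[
u\longmapsto\frac s{s+u}\prod_j\frac{s+\lambda_j}{s+\lambda_j+u}.
\]
So $g$ is the density of a sum of independent exponential variables
with rates $s,s+\lambda_1,s+\lambda_2,\dots$. It is log-concave, because
the class of log-concave laws is closed under convolution and weak
limits. Its mean is the right side of (\ref{saddle}), and its standard
deviation is $\sqrt{N(s)}/s$. By \cite[Lemma 5.5]{LV}, a log-concave
density on the line with mean $0$ and variance $1$ is at most $1$
everywhere and at least $1/8$ at $0$. Rescaling gives both claims.
\end{proof}

Write $H=\log(1/\varepsilon)$. Lemma \ref{tail} gives a sufficient and
a necessary condition for feasibility. First,
\begin{equation}\label{suff}
\Lambda(s)\ge H+sT\ \text{ for some }s>0\quad\Longrightarrow\quad
\pi\text{ is feasible.}
\end{equation}
Second, if $\pi$ is feasible and $s$ is its saddle point, then
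\begin{equation}\label{nec}
H+sT\le\Lambda(s)+\tfrac12\log(1+\Lambda(s))+\log8 .
\end{equation}
In economic terms, the supervisor acts like a second party who
discounts the event of bankruptcy at a rate $s$, while the shareholders
discount dividends at the rate $c$.

\section{\bf Numerical examples}

The figures below come directly from the formulas of Section 3. In all
examples $\mu=2$, $c=0.05$, $\delta=0.2$ and $\alpha=0.5$, as in
\cite[Section 5]{LS}. The condition $2c\sigma^2\le3\mu^2$ then reads
$\sigma^2\le120$.

\begin{example}
Take $\sigma^2=50$, the value used in \cite{LS}. For $\beta=8$, and for
every other $\beta>0.5$, the barrier rule is optimal up to a factor
independent of $T$ and $\varepsilon$.
\end{example}

\begin{example}
Take $\sigma^2=320$ and $\eta\le1/40$. Then $k=1$ and $\kappa_*=7/9$.
As $T\to\infty$ and then $\beta\to\infty$, we have
$V_0=\varepsilon^{1+o(1)}$ and $V=\varepsilon^{7/9+o(1)}$. The sawtooth
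has slopes $9/160$ and $-1/32$.
\end{example}

\begin{example}
Take $\sigma^2=960$ and $\eta\le1/120$. In the same limit,
$V_0=\varepsilon^{2+o(1)}$ and $V=\varepsilon^{0.92+o(1)}$. The optimal
exponent is less than half that of the barrier rule.
\end{example}

\section{\bf Properties of $J(\pi)$ and Bankruptcy Probability}

The lemmas of this section are proved in the appendix. The dividends
are governed by a second Riccati equation,
\begin{equation}\label{w}
w'=2cq^2-\theta w-w^2,\qquad w(0)=rq_0 .
\end{equation}
Its right side is positive for small $w>0$ and negative for large $w$,
uniformly in $q\in[q_0,q_1]$. Hence $w$ exists on $[0,b]$ and
$w\asymp1$. Define
\[
\ell=\frac1r\int_0^bw,\qquad Q=\int_0^bq,\qquad D=\int_0^b\Delta .
\]
Then
\begin{equation}\label{sizes}
\ell\asymp b,\qquad D\asymp\int_0^b(\beta-a),\qquad D\le C\ell .
\end{equation}
The second relation uses $\delta>0$.

\begin{lemma}\label{value}
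For every stationary policy, $J(\pi)\asymp e^{-r\ell}$.
\end{lemma}

Where $a$ is affine, it is convenient to use the variable
$z=\int_0^yq$ and the functions $\hat w=w/q$ and $\hat v=v/q$.
Equations (\ref{w}) and (\ref{v}) become
\begin{equation}\label{hat}
\begin{gathered}
\frac{d\hat w}{dz}=2c-2\mathcal B\hat w-\hat w^2,\qquad
\frac{d\hat v}{dz}=\hat v^2-2\mathcal B\hat v-2s,\\
\mathcal B:=m-\delta q-\tfrac12\sigma a'(y).
\end{gathered}
\end{equation}

\begin{lemma}\label{piece}
Let $a$ be affine on an interval $I\subset[0,b]$, let $Z=\int_Iq$, and
suppose that $\mathcal B\ge B$ on $I$ for a real constant $B$. Then
\begin{align*}
\int_Iw&\le\big(\sqrt{B^2+2c}-B\big)Z
+\log\Big(1+\frac{\sup_I\hat w}{\sqrt{B^2+2c}+B}\Big),\\
\int_Iv&\ge\big(\sqrt{B^2+2s}+B\big)Z
-\log\Big(1+\frac{\sup_I\hat v}{\sqrt{B^2+2s}-B}\Big).
\end{align*}
\end{lemma}

\begin{lemma}\label{rule}
For the policy $(a^*,b)$ with $b\ge2x_\beta+1$, and for all $s>0$,
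\begin{gather*}
\ell\le q_0b+C,\qquad
\Lambda(s)\ge pq_0(b-x_\beta)-\log^+(1/s)-C,\\
\lambda_1\le Ce^{-2Sq_0b},\qquad
N(s)\ge C^{-1}\big(1+b\min\{s^2,\sqrt s\}\big).
\end{gather*}
\end{lemma}

\begin{lemma}\label{count}
For every stationary policy and all $s>0$,
\[
N(s)\le C\big(1+D+b\min\{s^2,\sqrt s\}\big).
\]
\end{lemma}

The next lemma is the main estimate. It bounds the safety $\Lambda(s)$
that any policy can obtain for a given loss $r\ell$ in the logarithm of
its return.

\begin{lemma}\label{key}
Every stationary policy has the following properties.

\noindent{\rm(a)} $Q\le\ell-D/(2\omega)+C$ and $M\le Ce^{2SQ}$.

\noindent{\rm(b)} If $p\le p_*$ and $s\ge1/(4M)$, then
$\Lambda(s)\le pQ-\log^+(1/s)+C$.

\noindent{\rm(c)} If $p\ge\omega$, then $\Lambda(s)\le p(\ell-D/C+C)$.

\noindent{\rm(d)} For every $s>0$, $\Lambda(s)\le pQ+\Var(a)$.

\noindent{\rm(e)} If $p\le\omega$, then $2(c-s)>S^2$ and
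\[
\kappa(s)\Lambda(s)\le r\ell+C,\qquad\text{where }\
\kappa(s)=\frac{2(c-s)-S^2}{2(c-s)+S^2}.
\]
\end{lemma}

\section{\bf Proof of Main Result}

Let $s_*>0$ be defined by $p(s_*)=p_*$. Given $T$, we call a policy
\emph{exceptional} if its saddle point $s$ satisfies
\[
p_*<p(s)<\omega .
\]
If $\omega\le p_*$, no policy is exceptional.

We begin with a bound for the barrier rule. Given $s>0$, take the least
$b\ge\max\{b_0,2x_\beta+1\}$ for which the lower bound on $\Lambda(s)$
in Lemma \ref{rule} is at least $H+sT$. By (\ref{suff}) the policy
$(a^*,b)$ is feasible. Lemmas \ref{value} and \ref{rule} then give
\begin{equation}\label{V0low}
-\log V_0(T,\varepsilon)\le\frac r{p(s)}(H+sT)
+C\big(1+\log^+(1/s)\big),\qquad s>0 .
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
Let $\pi=(a,b)$ be feasible, let $s$ be its saddle point and let
$p=p(s)$. Put $X=\Var(a)/p_*$ if $\pi$ is exceptional, and $X=0$
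otherwise. In Steps 1--3 we may assume that $X<\infty$.

\smallskip\noindent{\bf Step 1.}
There is $\rho>0$, depending only on the parameters, such that
\begin{equation}\label{rho}
\rho D\le\ell/2,\qquad Q\le\ell-2\rho D+C,
\end{equation}
and such that, if $T\le4M$,
\begin{equation}\label{master}
\Lambda(s)\le p\,(\ell-2\rho D+X+C)-\log^+(1/s).
\end{equation}
Indeed, (\ref{rho}) follows from (\ref{sizes}) and Lemma \ref{key}(a).
If $T\le4M$, then $s>1/T\ge1/(4M)$ by (\ref{saddle}). We use Lemma
\ref{key}(b) if $p\le p_*$, part (d) if $\pi$ is exceptional, and part
(c) otherwise. In the last two cases $s>s_*$, so $\log^+(1/s)\le C$.
Additive constants can be absorbed in the bracket because $p>2S$.

\smallskip\noindent{\bf Step 2.}
For a constant $K$ to be chosen, let
\[
\tilde\pi=(a^*,\tilde b),\qquad
\tilde b=x_\beta+(\ell-\rho D+X+K)/q_0 .
\]
A tilde marks the quantities belonging to $\tilde\pi$. In this step the
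constants $C$ do not depend on $K$. By (\ref{rho}) and (\ref{sizes}),
$\tilde b\ge b/C$, and $\tilde b\ge\max\{b_0,2x_\beta+1\}$ for large
$K$. We claim that $\psi_{\tilde\pi}(T)\le\psi_\pi(T)$ if $K$ is large
enough, depending only on the parameters.

Suppose first that $T\le4M$. Lemmas \ref{rule} and \ref{count} give
$N(s)/\tilde N(s)\le C(1+D)$. We apply the upper bound of Lemma
\ref{tail} to $\tilde\pi$ and the lower bound to $\pi$, both at $s$.
With (\ref{master}) and Lemma \ref{rule} this gives
\[
\frac{\psi_{\tilde\pi}(T)}{\psi_\pi(T)}
\le8\Big(\frac{N(s)}{\tilde N(s)}\Big)^{1/2}
e^{\Lambda(s)-\tilde\Lambda(s)}
\le C\sqrt{1+D}\;e^{-p(\rho D+K-C)} .
\]
Since $p>2S$, the right side is at most $1$ for large $K$.

Now suppose that $T>4M$. We have
\[
\EE_b\,e^{\tau/(2M)}=\prod_j\Big(1-\frac1{2M\lambda_j}\Big)^{-1}\le2,
\]
because $\sum_j1/(2M\lambda_j)=1/2$. Hence
$1-\psi_\pi(T)\le2e^{-T/(2M)}\le e^{-T/(4M)}$. On the other hand,
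$1-\psi_{\tilde\pi}(T)\ge e^{-\tilde\lambda_1T}$ by (\ref{kent}). Lemma
\ref{rule}, Lemma \ref{key}(a) and (\ref{rho}) give
\[
\tilde\lambda_1M\le Ce^{2S(Q-q_0\tilde b)}\le Ce^{-2SK},
\]
which is at most $1/4$ for large $K$. This proves the claim.

\smallskip\noindent{\bf Step 3.}
Fix such a $K$. Then $\tilde\pi$ is feasible, so Lemmas \ref{value} and
\ref{rule} yield
\[
V_0(T,\varepsilon)\ge J(\tilde\pi)\ge C^{-1}e^{-r(\ell-\rho D+X)}
\ge C^{-1}e^{r\rho D-rX}J(\pi).
\]
With (\ref{sizes}) this proves (i). If $\omega\le p_*$, then $X=0$,
which proves (ii). The condition $2c\sigma^2\le3\mu^2$ implies
$\omega^2\le S^2+3m^2<4m^2<p_*^2$. For later use we record that
\begin{equation}\label{nonexc}
J(\pi)\le CV_0(T,\varepsilon)\quad\text{if $\pi$ is feasible and not
exceptional.}
\end{equation}

\smallskip\noindent{\bf Step 4.}
For (iii) it remains to consider an exceptional $\pi$. Then $s>s_*$,
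and $\Lambda(s)\le\omega q_1b\le C\ell$ by (\ref{vbound}). So
(\ref{nec}) and Lemma \ref{value} give
\[
-\log J(\pi)\ge\zeta(H+T)-C,
\]
where $\zeta>0$ depends only on the parameters. Choose $s_1$ so small
that $rs_1/(2S)\le\zeta/2$, and $s_2$ so large that
$r/p(s_2)\le\zeta/2$. If $H\le s_1T$, use (\ref{V0low}) at $s_1$. If
$H\ge s_2T$, use it at $s_2$. In both cases
$-\log V_0\le\zeta(H+T)+C$, and therefore $J(\pi)\le CV_0$.
\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th2}.}
Here $\varepsilon=e^{-\eta T}$. Let $\underline\Gamma$ and
$\overline\Gamma$ be the lower and upper limits of
$-T^{-1}\log V(T,e^{-\eta T})$. We use two observations.

First, by (\ref{nec}), a feasible policy with saddle point $s$
satisfies
\begin{equation}\label{nec2}
\Lambda(s)\ge(1-o(1))(\eta+s)T\qquad(T\to\infty),
\end{equation}
uniformly in the policy, because $(\eta+s)T\ge\eta T\to\infty$.

Second, let $a$ be periodic and let $\pi_n$ be the policy whose barrier
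lies at the end of the $n$th period. Suppose that for some $s>0$ and
$A_1,A_2>0$ these policies satisfy $r\ell\le nA_1+O(1)$ and
$\Lambda(s)\ge nA_2-O(1)$ as $n\to\infty$. By (\ref{suff}), $\pi_n$ is
feasible for some $n=(\eta+s)T/A_2+O(1)$. Lemma \ref{value} then gives
\begin{equation}\label{per}
\overline\Gamma\le(\eta+s)A_1/A_2 .
\end{equation}

\smallskip\noindent{\bf Step 1: proof of (i).}
Since $s=p(p-2S)/2$, the right side of (\ref{G0}) equals
\begin{equation}\label{inf}
r\inf_{p>2S}\Big(\frac\eta p+\frac p2-S\Big)
=\inf_{s>0}\frac{r(\eta+s)}{p(s)} .
\end{equation}
By (\ref{V0low}), the upper limit of $-T^{-1}\log V_0$ is at most this
number. Conversely, $\Var(a^*)=0$, so Lemma \ref{key}(a),(d) gives
$\Lambda(s)\le p(\ell+C)$ for every policy $(a^*,b)$. With
(\ref{nec2}) and Lemma \ref{value}, this shows that the lower limit is
at least (\ref{inf}). Thus (\ref{G0}) holds.

We have $0\le\underline\Gamma\le\Gamma_0(\eta)$. Take any policy
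$(a,b)$, with its quantities $\ell$ and $\Lambda(s)$, and repeat $a$
with period $b$. For the repeated policy, $v\ge0$ at the right end of
each period. By comparison of solutions of (\ref{v}), each period
contributes at least $\Lambda(s)$ to $\int v$. Also $w\le Crq_0$ at the
left end of each period. The function $\exp\int w$ solves the linear
equation (\ref{lin}) below, and the comparison principle stated there
shows that each period contributes at most $r\ell+C$ to $\int w$. So
(\ref{per}) gives
\[
\overline\Gamma\le(\eta+s)(r\ell+C)/\Lambda(s).
\]
Apply this to policies that are feasible at horizons $T_i\to\infty$ and
satisfy $r\ell/T_i\to\underline\Gamma$, taking for $s$ their saddle
points. By (\ref{nec2}) we obtain
$\overline\Gamma\le\underline\Gamma$.

\smallskip\noindent{\bf Step 2: the lower bound in (ii).}
As $\beta\to\infty$ we have $S\to m$, $p_*\to2m$ and $s_*\to0$. Since
$2c>3m^2$, we have $\omega>p_*$ for large $\beta$. Define $s^*$ by
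$p(s^*)=\omega$. By Lemma \ref{key}(e) and (\ref{nec2}), a feasible
exceptional policy satisfies
\[
r\ell\ge(1-o(1))\,T\min_{s_*\le s\le s^*}\kappa(s)(\eta+s)-C .
\]
With $t=c-s+S^2/2>0$ and $A=\eta+c+S^2/2$ we have
\[
\kappa(s)(\eta+s)=(1-S^2/t)(A-t)=A+S^2-t-AS^2/t .
\]
This is concave in $t$, so the minimum is taken at $s_*$ or at $s^*$.
Since $2(c-s^*)=S(2\omega-S)$, we have $\kappa(s^*)=r/\omega$. So the
value at $s^*$ is at least $\Gamma_0(\eta)$, by (\ref{inf}). Together
with (\ref{nonexc}) this gives
\[
\Gamma(\eta)\ge\min\{\kappa(s_*)(\eta+s_*),\ \Gamma_0(\eta)\}.
\]
The right side tends to $\min\{\kappa_*\eta,\Gamma_0^\infty(\eta)\}$ as
$\beta\to\infty$.

\smallskip\noindent{\bf Step 3: the upper bound in (ii).}
Since $\Gamma\le\Gamma_0$, it is enough to obtain the bound
$\kappa_*\eta$ from the sawtooth. Put
\[
\xi=\frac{2c-m^2}{2m}>m,\qquad\text{so that }\sqrt{\xi^2+2c}=\xi+m .
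\]
The slopes (\ref{slopes}) are $2(\xi+m)/\sigma$ and $-2(\xi-m)/\sigma$.
Take $\beta>1$ so large that $\sqrt\beta\ge\alpha$ and
$e_\beta:=\delta/(\sigma\sqrt\beta)\le\min\{1,\xi/2\}$. On a rising and
on a falling piece we have, respectively,
\[
\mathcal B=-\xi-\delta q,\quad Z_1=\frac{\log\beta}{4(\xi+m)};\qquad
\mathcal B=\xi-\delta q,\quad Z_2=\frac{\log\beta}{4(\xi-m)} .
\]
Here $Z_1$ and $Z_2$ are the integrals of $q$ over the two pieces, and
$0<\delta q\le e_\beta$.

Fix $s>0$. The functions $\hat w$ and $\hat v$ are continuous because
$a$ is. Moreover $|\mathcal B|\le\xi+1$, $\hat w(0)\le r\le\sqrt{2c}$
and $\hat v(b)=0$. So (\ref{hat}) implies
\[
\hat w\le2(\xi+1)+\sqrt{2c},\qquad\hat v\le2(\xi+1)+\sqrt{2s}.
\]
Apply Lemma \ref{piece} with $B=-\xi-e_\beta$ on the rising pieces and
$B=\xi-e_\beta$ on the falling pieces. For $\int v$ on the rising
pieces we use only $v\ge0$. Since $e_\beta\log\beta$ is bounded, we may
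take in (\ref{per})
\[
A_1=(2\xi+m)Z_1+mZ_2+C',\qquad A_2=2\xi Z_2-C',
\]
where $C'$ may depend on $s$ but not on $\beta$. As $\beta\to\infty$,
\[
\frac{A_1}{A_2}\longrightarrow
\frac{(2\xi+m)(\xi-m)+m(\xi+m)}{2\xi(\xi+m)}
=\frac\xi{\xi+m}=\kappa_* .
\]
Hence $\limsup_{\beta\to\infty}\Gamma(\eta)\le(\eta+s)\kappa_*$. Letting
$s\downarrow0$ proves (ii).

\smallskip\noindent{\bf Step 4: proof of (iii).}
Choose $s$ with $p(s)=\sqrt{2\eta}>p_*$. Then
$\Gamma_0(\eta)=r(\eta+s)/p$, and $s$ does not depend on $c$. Expanding
(\ref{v}) gives the identity
\begin{equation}\label{star}
v'=(v-pq)(v+hq_0)+(q-q_0)\big[(h+2\delta q)v-phq\big].
\end{equation}
The square bracket increases with $v$. At $v=pq_0$ it equals
\begin{equation}\label{bracket}
p\big[2\delta q_0q-h(q-q_0)\big]
=pq_0q\big[2\delta-h\sigma(\beta-a)\big].
\end{equation}
For $a=\alpha$ this is negative, since $p>p_*$. So there is $\zeta>0$
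such that the bracket in (\ref{star}) is at most $-\zeta$ whenever
$a=\alpha$ and $v\le pq_0+2\zeta$.

Let one period of $a$ consist of an interval of length $y_1$ with
$a=\alpha$, followed by an interval of length $y_2$ with $a=\beta$. On
the latter, $v'=(v-pq_0)(v+hq_0)$ and $v\le pq_1$. So if $y_2$ is
large, then $v\le pq_0+\zeta$ at its left end. Since $v'$ is bounded,
we can then choose $y_1$ so small that $v\le pq_0+2\zeta$ wherever
$a=\alpha$. By (\ref{star}),
\[
\big(\log(v+hq_0)\big)'\le v-pq-\zeta'\,\mathbf 1_{\{a=\alpha\}},
\qquad\zeta'=\frac{(q_1-q_0)\zeta}{pq_1+hq_0}.
\]
Thus we may take $A_2=pZ+\zeta'y_1$ in (\ref{per}), where
$Z=q_1y_1+q_0y_2$. None of these choices involves $c$.

As $c\to\infty$, equation (\ref{w}) gives $w=O(\sqrt c)$ uniformly.
Apply Lemma \ref{piece} to each interval on which $a$ is constant, with
$B=m-\delta q$. It shows that we may take
$A_1=\sqrt{2c}\,Z+O(1)=rZ+O(1)$. Therefore
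\[
\limsup_{c\to\infty}\frac{\Gamma(\eta)}{\Gamma_0(\eta)}
\le\frac{pZ}{pZ+\zeta'y_1}<1 .
\]
This completes the proof.\hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{cor}.}
If $2c\sigma^2\le3\mu^2$, the ratio is bounded by Theorem
\ref{th1}(ii). Otherwise take $\eta=m^2$. Then
$\Gamma_0^\infty(\eta)=k\eta$, with $k$ as in (\ref{k}). The formula for
$k-\kappa_*$ in (\ref{k}) follows from $\kappa_*=1-2/(2k+1)^2$. By
Theorem \ref{th2}(ii), $\Gamma(\eta)<\Gamma_0(\eta)$ for all large
$\beta$, and so $V/V_0$ grows exponentially along
$\varepsilon=e^{-\eta T}$. This proves (i).

In the situation of (ii), inequality (\ref{main}) gives
$\Var(a_T)\ge(p_*/r)\gamma\eta T-C$. An interval on which $a_T$ is
monotone contributes at most $\log(\beta/\alpha)$ to $\Var(a_T)$.
\hfill$\Box$

\section{\bf Appendix}

We shall often use $2c=r(r+2S)$ and the elementary inequality
\begin{equation}\label{tangent}
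f^2/g\ge2tf-t^2g\qquad(g>0,\ f,t\in\mathbb R),
\end{equation}
in which equality holds when $f=tg$.

\medskip\noindent{\bf Proof of Lemma \ref{value}.}
Extend $a$ by $\beta$ beyond $b$, and consider the equation
\begin{equation}\label{lin}
(e^\Theta f')'=2cq^2e^\Theta f .
\end{equation}
It has the following comparison principle: a solution with $f\ge0$ and
$f'\ge0$ at some point keeps these signs to the right of that point.
Let $W$ be the solution with $W(0)=0$ and $W'(0)=1$. It\^o's formula
gives
\[
J(\pi)=\frac{W(x\wedge b)}{W'(b)}+(x-b)^+ .
\]
By (\ref{w}), $U(y)=\exp\int_0^yw$ also solves (\ref{lin}). On
$[0,\max\{1,x\}]$ we have $U,U',W'\asymp1$ and $W(y)\asymp y$, because
the coefficients are bounded. Applying the comparison principle to
$CU-W$ and $CW-U$ from the point $1$, we find that $W'\asymp U'$ on
$[0,\infty)$. Hence $W'(b)\asymp w(b)e^{r\ell}\asymp e^{r\ell}$. This
proves the lemma for $b\ge x$. For $b<x$ we have $\ell\le C$ and
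$J(\pi)\asymp b+(x-b)=x$.\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{piece}.}
Put $w_\pm=\sqrt{B^2+2c}\mp B$ and $v_\pm=\sqrt{B^2+2s}\pm B$. All four
numbers are positive. Since $\hat w,\hat v\ge0$ and $\mathcal B\ge B$,
the equations (\ref{hat}) give
\[
\frac d{dz}\log(\hat w+w_-)\le w_+-\hat w,\qquad
\frac d{dz}\log(\hat v+v_-)\le\hat v-v_+ .
\]
Integrate, and use $w\,dy=\hat w\,dz$ and $v\,dy=\hat v\,dz$.
\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{rule}.}
The first two bounds follow from Lemma \ref{piece} with
$I=[x_\beta,b]$ and $B=S$. We use $w\le C$, (\ref{vbound}) and
$p/h=p^2/(2s)\le C\max\{1,1/s\}$.

The Rayleigh quotient of (\ref{SL}) is
$\int f'^2e^\Theta/\int2q^2f^2e^\Theta$, taken over functions with
$f(0)=0$. For the present policy $|\Theta(y)-2Sq_0y|\le C$. The test
function $\min\{2y,1\}$ gives the bound on $\lambda_1$.

By the min-max principle, $\lambda_j$ is at most the $j$th Dirichlet
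eigenvalue on $[x_\beta,b]$. The coefficients are constant on this
interval and its length is at least $b/2$, so
$\lambda_j\le C(1+j^2/b^2)$. If $s\le1$, each $j\le b$ contributes at
least $s^2/C$ to $N(s)$. If $s\ge1$, each $j\le b\sqrt s$ contributes
at least $1/C$.\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{count}.}
For $s\ge1$, (\ref{vbound}) gives
$N(s)\le1+\Lambda(s)\le1+Cb\sqrt s$. Let $s<1$. For $\lambda>S^2/4$ we
have $(s/(s+\lambda))^2\le Cs^2\log(1+1/\lambda)$. So the eigenvalues
above $S^2/4$ contribute at most $Cs^2\Lambda(1)\le Cs^2b$ to $N(s)$.
It remains to show that at most $1+CD$ eigenvalues lie in $(0,S^2/4]$.

Suppose that $\lambda_j\le S^2/4$. By Sturm's oscillation theorem, the
$j$th eigenfunction $f$ has $j$ zeros in $[0,b)$. Between two
consecutive zeros, $u=-f'/f$ runs from $-\infty$ to $+\infty$ and
satisfies
\[
u'=u^2-\theta u+2\lambda_jq^2 .
\]
If $Sq_0/2\le u\le Sq_0$, the right side is negative for $q=q_0$, being
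at most $(-\frac34+\frac12)S^2q_0^2$. For these values of $u$ we
therefore have $u'\le C(q-q_0)\le C\Delta$. Since $u$ must cross this
range upwards, $\int\Delta\ge1/C$ between any two consecutive zeros.
Hence $j-1\le CD$.\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{key}.}

\smallskip\noindent{\bf Step 1: part (a).}
Divide (\ref{w}) by $w$ and apply (\ref{tangent}) to $q^2/w$ with
$t=1/r$. With (\ref{theta}) this gives
\begin{align*}
(\log w)'&\ge2(r+2S)q-\frac{r+2S}r\,w-2Sq+\Delta-w\\
&=2\omega\Big(q-\frac wr\Big)+\Delta .
\end{align*}
Since $w\asymp1$, integration gives the first claim.

By (\ref{v}), $(ve^\Theta)'\ge-2sq^2e^\Theta$. As $v(b)=0$ and
$\theta\le2Sq$, we obtain
\[
v(y)\le2sq_1\int_y^bq(u)\exp\Big(2S\int_y^uq\Big)du
\le\frac{sq_1}S\exp\Big(2S\int_y^bq\Big).
\]
Integrating once more and using $q\ge q_0$, we get
\begin{equation}\label{layer}
\int_y^bv\le Cs\exp\Big(2S\int_y^bq\Big),\qquad0\le y\le b .
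\end{equation}
In particular $M=\lim_{s\downarrow0}\Lambda(s)/s\le Ce^{2SQ}$.

\smallskip\noindent{\bf Step 2: part (b).}
If $p\le p_*$, then (\ref{bracket}) is nonnegative for all
$a\in[\alpha,\beta]$. So the identity (\ref{star}) gives
$v'\ge(v-pq)(v+hq_0)$ on the set $\{v>pq_0\}$. Let
$\bar v=\max\{v,pq_0\}$. On the set $\{v\le pq_0\}$ we have $\bar v'=0$
almost everywhere and $v-pq\le0$. Hence on both sets
\[
v-pq\le\big(\log(\bar v+hq_0)\big)' .
\]
Since $pq_0\le\bar v+hq_0\le2pq_1$, it follows that
\begin{equation}\label{bulk}
\int_0^yv\le p\int_0^yq+C,\qquad0\le y\le b .
\end{equation}
If $s\ge1/(4M)$, then $\log^+(1/s)\le2SQ+C$ by (a). Choose $y$ such
that
\[
2S\int_y^bq=\min\{\log^+(1/s),\,2SQ\}.
\]
Then $p\int_y^bq\ge\log^+(1/s)-C$. Also $\int_y^bv\le C$ by
(\ref{layer}), because $s\le s_*$. Adding (\ref{bulk}) proves (b).

\smallskip\noindent{\bf Step 3: part (c) for $\omega\le p\le\omega+S$.}
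Adding (\ref{v}) and (\ref{w}) gives
\begin{equation}\label{sum}
\big(\log(w+v)\big)'=\frac{2(c-s)q^2}{w+v}-2Sq+\Delta+v-w .
\end{equation}
Since $v(b)=0$ and $v(0)\ge0$, the integral of the left side over
$[0,b]$ is at most $\log(w(b)/w(0))\le C$. Put $\nu=\omega+S-p$. Then
\begin{equation}\label{nu}
2(c-s)=(p+r)\nu ,
\end{equation}
and in the present case $0\le\nu\le S$. Let $\chi=\nu/(p+r)$, so that
$0\le\chi\le1/2$. By (\ref{tangent}) with $t=1/(p+r)$,
\[
\frac{2(c-s)q^2}{w+v}\ge2\nu q-\chi(w+v).
\]
Insert this in (\ref{sum}) and integrate:
\[
(1-\chi)\Lambda(s)+D\le(1+\chi)r\ell+2(S-\nu)Q+C .
\]
Now $Q\le\ell+C$ by (a), and $(1+\chi)r+2(S-\nu)=(1-\chi)p$. Hence
$\Lambda(s)\le p\ell-D+C$. This proves (c) in the present range,
because $2S<p\le\omega+S$.

\smallskip\noindent{\bf Step 4: part (c) for $p\ge\omega+S$.}
Now $s\ge c$ and $h\ge r$. In the combination $cv+sw$ the terms
$2csq^2$ cancel, and we find
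\begin{equation}\label{comb}
\big(\log(cv+sw)\big)'=G(v,w)-2Sq+\Delta ,
\end{equation}
where
\[
G(v,w)=\frac{cv^2-sw^2}{cv+sw}
=v-\frac sc\,w+\frac{s(s-c)}c\cdot\frac{w^2}{cv+sw}.
\]
As before, the integral of the left side of (\ref{comb}) is at most
$\log(w(b)/w(0))\le C$.

We have $cp+sr=rp(p+r)/2$ and $G(p,r)=2S$. Apply (\ref{tangent}) to
$w^2/(cv+sw)$ with $t=r/(cp+sr)=2/(p(p+r))$. This bounds $G$ from below
by a linear form in $(v,w)$ that takes the value $2S$ at $(p,r)$. Its
coefficient of $v$ is
\[
\gamma=1-s(s-c)t^2=1-\frac{h(h-r)}{p(p+r)}
=\frac{(p+h)(\omega+S)}{p(p+r)} .
\]
Thus
\[
G(v,w)\ge\gamma\Big(v-\frac pr\,w\Big)+\frac{2S}r\,w,\qquad
\frac{\omega+S}p\le\gamma\le\frac{2(\omega+S)}p .
\]
Integrating (\ref{comb}) gives
$\gamma(\Lambda(s)-p\ell)+2S(\ell-Q)+D\le C$. By (a) we conclude that
$\Lambda(s)\le p\ell+(C-D)/\gamma$. This completes the proof of (c).

\smallskip\noindent{\bf Step 5: part (d).}
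First let $a$ be a step function. On each step, (\ref{v}) gives
\[
v-pq\le\big(\log(v/q+h)\big)' .
\]
Integrate and sum over the steps. The end points $0$ and $b$ together
contribute at most $0$, because $v(b)=0\le v(0)$. A jump from $q_-$ to
$q_+$ contributes
\[
\log\frac{v/q_-+h}{v/q_++h}\le\log^+\frac{q_+}{q_-}
=\log^+\frac{a_-}{a_+}.
\]
This proves (d) for step functions.

In general we may assume that $\Var(a)<\infty$. Then $a$ has bounded
variation. Sampling $a$ on finer and finer grids gives step functions
$a_n$ with $\Var(a_n)\le\Var(a)$ and $a_n\to a$ almost everywhere.
Their values of $Q$ converge by bounded convergence. Their values of
$\Lambda(s)$ converge by (\ref{v}), (\ref{vbound}) and Gronwall's
inequality.

\smallskip\noindent{\bf Step 6: part (e).}
If $p\le\omega$, then $\nu\ge S$, and (\ref{nu}) gives $2(c-s)>S^2$.
Now put $\chi=S^2/(2(c-s))<1$. By (\ref{tangent}) with $t=S/(2(c-s))$,
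\[
\frac{2(c-s)q^2}{w+v}-2Sq\ge-\chi(w+v).
\]
Inserting this in (\ref{sum}) and integrating, we get
$(1-\chi)\Lambda(s)\le(1+\chi)r\ell+C$. Since
$\kappa(s)=(1-\chi)/(1+\chi)$, this is (e).\hfill$\Box$

\end{document}
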